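# Superlinear Convergence to Approximately Stationary Points of Semismooth Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a semismooth function on $R^n$ that is bounded below and has a known Lipschitz constant, and fix $\varepsilon>0$. We give a deterministic algorithm that uses one function value and one generalized gradient per query. From any starting point, its entire sequence of query points converges R-superlinearly to a point where $f$ has a generalized gradient of norm at most $\varepsilon$. No convexity, growth or nondegeneracy condition is assumed, and the optimal value is not needed.

If $f$ is semismooth of order $\gamma$ at the limit, as a semialgebraic $f$ is for some $\gamma>0$, then distance $\delta$ is reached in $O((n/\gamma)\log\log(1/\delta))$ queries after an initial phase. This phase is finite and independent of $\delta$, but we do not bound its length. The result extends to a semismooth constraint, given either a constraint qualification and a bounded level set, or a strictly feasible start and a complementarity tolerance.

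A second algorithm works in Hilbert space under a one-sided semismoothness condition with a logarithmic modulus. After its own initial phase, its cost is polylogarithmic in $1/\delta$ and independent of the dimension. Examples show that superlinear convergence cannot be guaranteed for $\varepsilon=0$ or for merely Lipschitz functions, and that the order $\log\log(1/\delta)$ is optimal.

## 1. INTRODUCTION

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)\le 0,$$

where $f$ and $h$ are Lipschitz functions on $R^n$ that are accessible only through queries. A query returns a function value and one generalized gradient in the sense of Clarke [4]. Most of the work concerns the case without a constraint. There we call $x$ *$\varepsilon$-stationary* if $\partial f(x)$ contains a vector of norm at most $\varepsilon$. For a nonsmooth function such points may form a set of measure zero, and the question is how quickly they can be approached.

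Mifflin [19] showed that semismoothness, and even a one-sided version of it along rays, yields an implementable descent method with stationary accumulation points. He suggested that using several generalized gradients might give faster than linear convergence, but he proved no rate. We show that, once a tolerance is fixed, semismoothness is enough for superlinear convergence. If $f$ is semismooth, bounded below and Lipschitz with a known constant, and $\varepsilon>0$, then the query points $y_1,y_2,\dots$ of our algorithm satisfy

$$|y_N-x^*|^{1/N}\to0$$

for some $\varepsilon$-stationary point $x^*$. Every query is counted, and the starting point is arbitrary.

The superlinear results known to us require more structure. Those of Lemaréchal and Mifflin [17] and Mifflin [21] concern one variable. The VU-algorithm [22] treats structured convex functions and counts serious steps. Lewis and Wylie [18] and Gebken and Ulbrich [10,11] treat max-type functions under growth assumptions, using higher derivatives when the growth is not sharp. Davis and Jiang [6] obtain a nearly linear rate from quadratic growth and a smooth active manifold. The closest work is that of Charisopoulos and Davis [3], who prove local superlinear convergence for semismooth functions with sharp growth and known optimal value. These methods approach exact solutions. Ours does so under a gap condition (Corollary 5.2). For general semismooth functions, no deterministic method can approach exact stationary points superlinearly (Theorem 7.1).

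A separate literature deals with worst-case bounds over all Lipschitz functions. Getting near an $\varepsilon$-stationary point can take a number of queries exponential in $n$ [16]. For the weaker $(\delta,\varepsilon)$-stationarity based on Goldstein's work [12], randomized methods need $O(\delta^{-1}\varepsilon^{-3})$ queries [27], which is optimal among zero-respecting methods [14]. Deterministic methods can need exponentially many [7,15]. Kong and Lewis [13] give a deterministic bound for a bisection method in terms of a nonconvexity modulus. Our results are consistent with these, because we fix the function and $\varepsilon$ and let $\delta$ tend to zero.

The algorithm rests on an alternative. Near a point $z$ of semismoothness, all linearizations of $f$ nearly pass through $(z,f(z))$. If $f$ has a kink at $z$ in every direction, then $2n$ linearizations locate $z$ with small relative error. Suppose instead that some direction $w$ shows neither a kink nor descent. Then semismoothness forces *every* generalized gradient in a small ball about $z+sw$ to have a small $w$-component. One can give up $z$, move to that ball, and drop a variable. The algorithm does not know $z$, so it may make the wrong choice. The main point of the proof is that it does so only finitely often.

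Several ingredients are borrowed. Equating linearizations is as in [3,17,18], and its error estimate is that of the semismooth Newton method [24]. Directions orthogonal to gradient differences occur in the limiting form of Shor's method [25]. The nearest-point update is that of Wolfe [26] and Mifflin [19]. Separating kink directions from flat ones is the idea of VU-theory [22], and moving along a ray to lose a dimension resembles Federer's reduction argument [9]. The restart rule is a discrete form of Ekeland's principle [8].

Our rates are asymptotic and assume exact arithmetic. The initial phase may be very long, and we make no claim of practical efficiency.

Section 2 contains definitions, and section 3 states the algorithm. Section 4 shows that it restarts finitely often. Section 5 proves the rates and treats constraints. Section 6 gives the dimension-free method, and section 7 gives lower bounds.

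We write $\langle x,y\rangle$ for the scalar product, $|x|$ for the norm, and $Nr\{d,u\}$ for the point of the segment $[d,u]$ nearest to the origin.

## 2. DEFINITIONS AND PRELIMINARY RESULTS

### 2a. Semismoothness

A query at $y$ returns $f(y)$ and a vector $g(y)$. We assume throughout that

$$f\text{ is bounded below and }L\text{-Lipschitz},\qquad |g(y)|\le L\text{ for all }y. \tag{2.1}$$

If $g(y)\in\partial f(y)$ for all $y$, we call $g$ a *Clarke selection*. We allow other maps $g$ because they arise in the treatment of constraints. Define

$$\ell(y;z)=f(y)+\langle g(y),z-y\rangle,\qquad e(y;z)=\ell(y;z)-f(z),$$

$$\omega_z(r)=\sup_{0<|y-z|\le r}\frac{|e(y;z)|}{|y-z|},\qquad \omega_z^+(r)=\sup_{0<|y-z|\le r}\frac{\max\{e(y;z),0\}}{|y-z|}.$$

Both moduli are nondecreasing in $r$. Our main assumption is

$$\lim_{r\downarrow0}\omega_z(r)=0\quad\text{for each }z\in R^n. \tag{2.2}$$

No uniformity in $z$ is required.

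Recall [19, Definition 1 and Proposition 2] that a Lipschitz function $f$ is *semismooth* at $z$ if its directional derivatives $f'(z;d)$ exist and $\langle g_k,d\rangle\to f'(z;d)$ whenever $t_k\downarrow0$, $d_k\to d$ and $g_k\in\partial f(z+t_kd_k)$.

**Proposition 1.** *If $f$ is semismooth on $R^n$ and $g$ is a Clarke selection, then (2.2) holds.*

*Proof:* Let $y_k=z+t_kd_k$ with $t_k\downarrow0$ and $|d_k|=1$. Along any subsequence with $d_k\to d$, both $(f(y_k)-f(z))/t_k$ and $\langle g(y_k),d_k\rangle$ tend to $f'(z;d)$. Their difference is $e(y_k;z)/t_k$. Compactness of the unit sphere finishes the proof. □

Convex functions, continuously differentiable functions and compositions of semismooth functions are semismooth [20]. So are locally Lipschitz functions definable in an o-minimal structure [2].

We say that $f$ has *order* $\gamma\in(0,1]$ at $z$ if $\omega_z(r)=O(r^\gamma)$. With a Clarke selection, a Lipschitz semialgebraic or globally subanalytic function has a positive order at each point [2].

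The weaker condition $\omega_z^+(r)\to0$ is an analogue, uniform in the direction, of the one-sided inequality defining weak upper semismoothness in [19].

### 2b. Stationarity

Define

$$G(x)=\bigcap_{r>0}\operatorname{cl\,conv}\{g(y):|y-x|\le r\}.$$

The following holds in any real Hilbert space.

**Proposition 2.**

(a) *If $g$ is a Clarke selection, then $G(x)\subset\partial f(x)$.*

(b) *Let $r_k\to0$, and let $v_k$ be a convex combination of vectors $g(y)$ with $|y-x|\le r_k$. If $\limsup|v_k|\le\varepsilon$, then $\operatorname{dist}(0,G(x))\le\varepsilon$.*

*Proof:* For (a), we have $\langle g(y),d\rangle\le f^0(y;d)$, and Clarke's derivative $f^0(\cdot\,;d)$ is upper semicontinuous [4, Proposition 2.1.1]. Hence $\langle v,d\rangle\le f^0(x;d)$ for all $v\in G(x)$ and all $d$. For (b), a weak accumulation point of $\{v_k\}$ lies in $G(x)$ and has norm at most $\varepsilon$. □

## 3. THE ALGORITHM

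The data are a starting point $x_0$, a radius $\rho_0>0$ and a tolerance $\varepsilon\in(0,L]$. Dividing $f$, $g$ and $\varepsilon$ by $L$, we take $L=1$ in describing and analyzing the algorithm. Set

$$\tau=\varepsilon/\sqrt n,\qquad \theta_m=(\tau/64)^m\quad(m=0,1,\dots,n).$$

There are three procedures. Each works in an affine subspace $S$ of dimension $m$. We write $V$ for the linear subspace parallel to $S$, $P$ for the orthogonal projection onto $V$, and $\theta=\theta_m$. Unspecified choices are made by any fixed rule.

**Sweep$(x,s,d)$**, with center $x\in S$, radius $s>0$ and $d\in V$.

*Step 1 (Kinks).* For $i=1,\dots,m$, choose a unit vector $w_i\in V$ orthogonal to $\Delta_1,\dots,\Delta_{i-1}$, taking $w_1=d/|d|$ if $|d|>\tau$. Query $y_i^\pm=x\pm sw_i$ and set

$$\Delta_i=P\big(g(y_i^+)-g(y_i^-)\big).$$

If $\langle\Delta_i,w_i\rangle<\theta$, the sweep fails at once and is called *flat* with direction $w_i$.

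*Step 2 (New center).* Find $x^+\in S$ such that $\ell(y_i^+;x^+)=\ell(y_i^-;x^+)$ for $i=1,\dots,m$. If $|x^+-x|>s$, the sweep fails.

*Step 3 (Stationarity).* Let $u=Pg(y_1^-)$. If $|d|\le\tau$, set $d^+=u$. If $|d|>\tau$ and $\langle u,d\rangle\le|d|^2/2$, set $d^+=Nr\{d,u\}$. In these two cases the sweep succeeds. Otherwise it fails.

**Trial$(a,t)$**, with $a\in S$ and initial radius $t>0$.

*Step 0 (Initialization).* Set $x=a$, $p=1$ and $d=0$. Start an empty list of failed sweeps.

*Step 1.* Set $s=2^{-p}t$ and perform Sweep$(x,s,d)$. Go to Step 2 if it fails and to Step 3 if it succeeds.

*Step 2 (Failure).* Add the sweep to the list. If $p=1$, call it *confirmed* and go to Step 4. Otherwise replace $p$ by $p/2$ and go to Step 1.

*Step 3 (Success).* Replace $(x,t,d,p)$ by $(x^+,s,d^+,2p)$. If some listed sweep, with center $x'$ and radius $s'$, now satisfies

$$t\le s'\quad\text{and}\quad|x-x'|\le\theta s', \tag{3.1}$$

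call it *confirmed* and go to Step 4. Otherwise go to Step 1.

*Step 4 (Dropping a variable).* Let $x'$ and $s'$ be the center and radius of the confirmed sweep. If it was not flat, end the trial. If it was flat with direction $w$, set $b=x'+s'w$ and call

$$\text{Solve}\big(b+(V\cap w^\perp),\ b,\ \theta s'\big).$$

Monitor all queries of this call, including those of its inner calls. At the first query point $y$ with

$$|\langle g(y),w\rangle|>\tau, \tag{3.2}$$

interrupt the call, together with its inner calls, and end the trial.

**Solve$(S,a,\rho)$**, with $a\in S$ and $\rho>0$.

*Step 0.* Query $a$ and set $a_1=a$. If $m=0$, keep querying $a$. Unless the call is interrupted, this amounts to stopping at $a$.

*Step 1.* Let $\nu_1,\nu_2,\dots$ be the sequence $1,\ 1,2,\ 1,2,3,\dots$. For $i=1,2,\dots$, perform Trial$(a_i,2^{-\nu_i}\rho)$. If the trial ends, let $a_{i+1}$ minimize

$$f(y)+\theta|y-a_i|$$

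over $a_i$ and all points $y$ queried during the trial, inner calls included.

**Algorithm A** is Solve$(R^n,x_0,\rho_0)$.

*Remarks:* A sweep uses at most $2n$ queries and one linear system. The exponent $p$, always a power of two, is a guess at the accuracy of the current center. A sweep may fail merely because this guess is too optimistic. For that reason a failure with $p>1$ is acted on only after later centers show, through (3.1), that the sweep was well centered.

We call the points $a_i$ *anchors*. A call of Solve is *permanent* if it is never interrupted. The outermost call is permanent.

## 4. FINITENESS OF RESTARTS AND ASSOCIATED RESULTS

We first estimate the error of a sweep. Let $\Gamma=m(2/\theta)^m$.

**Lemma 4.1.** *If a sweep passes Step 1, then $x^+$ exists and is unique. For every $z\in S$,*

$$|x^+-z|\le\Gamma\,\omega_z(R)\,R,\qquad\text{where }R=|x-z|+s. \tag{4.1}$$

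*Proof:* The distance from $\Delta_i$ to the span of its predecessors is at least $\langle\Delta_i,w_i\rangle\ge\theta$. So, in an orthonormal basis of $V$, the matrix with rows $\Delta_i$ has determinant at least $\theta^m$ in absolute value. This is the matrix of the system in Step 2. Since $|\Delta_i|\le2$, Cramer's rule and Hadamard's inequality give

$$|v|\le\tfrac12\Gamma\max_i|\langle\Delta_i,v\rangle|\quad\text{for }v\in V.$$

The affine function $\ell(y_i^+;\cdot)-\ell(y_i^-;\cdot)$ vanishes at $x^+$ and has gradient $\Delta_i$ on $S$. Hence

$$|\langle\Delta_i,z-x^+\rangle|=|e(y_i^+;z)-e(y_i^-;z)|\le2\omega_z(R)R.\qquad\square$$

The next lemma shows that a call of Solve can travel far only by decreasing $f$.

**Lemma 4.2.** *Every point $y$ queried during Solve$(S,a,\rho)$, inner calls included, lies in $S$ and satisfies*

$$f(y)+\theta_m|y-a|\le f(a)+4\rho. \tag{4.2}$$

*Proof:* Membership in $S$ is clear. We prove (4.2) by induction on $m$, the case $m=0$ being trivial. The anchor rule and the triangle inequality give $f(a_i)+\theta|a_i-a|\le f(a)$. It therefore suffices to prove (4.2) with $a_i$ in place of $a$ for the queries of the $i$th trial.

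The initial radius of this trial is at most $\rho/2$. Each success at least halves $t$ and moves the center by at most the new $t$. So the trial's own sweeps query only points $y$ within $\rho$ of $a_i$, and for these

$$f(y)+\theta|y-a_i|\le f(a_i)+2\rho.$$

This applies in particular to the point $b$ of Step 4. For a query $y$ of the inner call, induction and $\theta_{m-1}\ge\theta$ give

$$f(y)+\theta|y-b|\le f(b)+4\theta s'\le f(b)+2\rho.$$

Adding the inequality for $b$ proves the claim. □

*Remark:* All queries of Algorithm A thus satisfy $f(y)\le f(x_0)+4L\rho_0$. The Lipschitz bound is used only within distance $\rho_0$ of query points. Hence our results on Algorithm A also cover a locally Lipschitz $f$ for which $\{f\le f(x_0)+1\}$ is bounded. One takes $L$ valid on the unit neighborhood of this set and $\rho_0\le\min\{1,1/(4L)\}$.

The following theorem is the central step. If the trials keep ending, the anchors converge, and semismoothness at their limit produces a trial that cannot end.

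**Theorem 4.3.** *Suppose (2.1) and (2.2) hold. In every permanent call of Solve with $m\ge1$, some trial never ends.*

*Proof:* Suppose every trial ends. If $y=a_i$, or if $y$ is queried in the $i$th trial, then

$$f(a_{i+1})+\theta|a_{i+1}-a_i|\le f(y)+\theta|y-a_i|. \tag{4.3}$$

Take $y=a_i$ and sum. Since $f$ is bounded below, the anchors converge to some $\bar a\in S$, and

$$f(a_{i+1})\ge f(\bar a)+\theta|\bar a-a_{i+1}|.$$

So the left side of (4.3) is at least $f(\bar a)+\theta|\bar a-a_i|$. Consequently

$$f(y)\ge f(\bar a)-\theta|y-\bar a|\quad\text{for every query point }y\text{ of the call}. \tag{4.4}$$

By (2.2), there is $t_0=2^{-\nu}\rho$, with $\nu\ge1$ an integer, such that

$$\Gamma\,\omega_{\bar a}(t_0)\le\theta/4. \tag{4.5}$$

Infinitely many trials have initial radius $t_0$. Fix one whose anchor is within $\theta t_0$ of $\bar a$. We show that it cannot end.

We claim that throughout this trial

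$$|x-\bar a|\le\theta t. \tag{4.6}$$

This holds initially. While it holds, we have $|x-\bar a|+s\le t_0$. Thus Lemma 4.1 and (4.5) show that every sweep passing Step 1 satisfies

$$|x^+-\bar a|\le\tfrac14\theta\,(|x-\bar a|+s). \tag{4.7}$$

If the sweep succeeds, then $|x-\bar a|\le|x^+-\bar a|+s$. Substituting this in (4.7) gives $|x^+-\bar a|\le\theta s$. So (4.6) is preserved.

Since the trial ends, some failed sweep is confirmed. From here on, $x$ and $s$ denote the center and radius of that sweep. We have

$$|x-\bar a|\le2\theta s. \tag{4.8}$$

If the sweep was confirmed with $p=1$, this is (4.6). Otherwise it follows from (3.1) and from (4.6) applied to the confirming center.

Let $w$ be a unit vector, and suppose $|y-\bar a-sw|\le\beta s$ with $\beta\le1$. Then $|y-\bar a|\le2s\le t_0$, so (4.5) gives $|e(y;\bar a)|\le\theta s$. Therefore

$$\big|f(y)-f(\bar a)-s\langle g(y),w\rangle\big|\le(\beta+\theta)s. \tag{4.9}$$

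Each query of the confirmed sweep has the form $y=x+sw$ with $w=\pm w_i$. By (4.8), we may take $\beta=2\theta$ in (4.9). By (4.4), $f(y)-f(\bar a)\ge-2\theta s$. Hence these queries satisfy

$$\langle g(x+sw),w\rangle\ge-5\theta. \tag{4.10}$$

*Case I. The sweep was not flat.* By (4.7) and (4.8), $|x^+-x|\le3\theta s\le s$, so it passed Step 2. If $|d|>\tau$, then (4.10) with $w=-d/|d|$ gives

$$\langle u,d\rangle\le5\theta|d|\le|d|^2/2.$$

So the sweep also passed Step 3, which contradicts its failure.

*Case II. The sweep was flat with direction $w$.* Let $b=x+sw$. Flatness means

$$\langle g(b),w\rangle+\langle g(x-sw),-w\rangle<\theta.$$

By (4.10), $\langle g(b),w\rangle<6\theta$. Then (4.9) and (4.4) yield

$$|f(b)-f(\bar a)|\le9\theta s. \tag{4.11}$$

Let $y$ be the query of the inner call that satisfied (3.2) and ended the trial. Lemma 4.2 for the inner call, together with (4.11), gives

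$$f(y)+\theta_{m-1}|y-b|\le f(\bar a)+13\theta s.$$

On the other hand, (4.4) gives

$$f(y)\ge f(\bar a)-\theta|y-b|-2\theta s.$$

Since $\theta_{m-1}-\theta\ge63\theta/\tau$, we obtain

$$|y-b|\le\tfrac{15}{63}\tau s\le\tfrac14\tau s.$$

Thus (4.9) applies to $y$ with $\beta=2\theta+\tau/4$. Also $|f(y)-f(\bar a)|\le(9\theta+\tau/4)s$ by (4.11). It follows that

$$|\langle g(y),w\rangle|\le12\theta+\tau/2\le\tau,$$

which contradicts (3.2). □

## 5. CONVERGENCE OF THE ALGORITHM

**Theorem 5.1.** *Suppose (2.1) and (2.2) hold and $0<\varepsilon\le L$. Then the query points $y_1,y_2,\dots$ of Algorithm A converge to a point $x^*$ with $f(x^*)\le f(x_0)+4L\rho_0$, and the following hold.*

(a) *$\operatorname{dist}(0,G(x^*))\le\varepsilon$. In particular, $x^*$ is $\varepsilon$-stationary if $g$ is a Clarke selection.*

(b) *$|y_N-x^*|^{1/N}\to0$.*

(c) *If $f$ has order $\gamma\in(0,1]$ at $x^*$, there is a number $N_0$ such that, for every $\delta\in(0,1/3)$,*

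$$|y_N-x^*|\le\delta\quad\text{whenever}\quad N\ge N_0+\frac{16n}{\gamma}\ln\ln\frac1\delta.$$

*Proof:* By Theorem 4.3, a permanent call with $m\ge1$ contains a trial that never ends. If this trial reaches Step 4, it starts a permanent call of dimension $m-1$. Descending from the outermost call, we arrive at a permanent call in which either $m=0$ or some trial never reaches Step 4.

The directions dropped on the way form an orthonormal basis $v_1,\dots,v_{n-m}$ of $V^\perp$. Every query $y$ of this last call satisfies

$$|\langle g(y),v_i\rangle|\le\tau\quad(i=1,\dots,n-m). \tag{5.1}$$

If $m=0$, the queries are eventually equal to a point $x^*$ with $|g(x^*)|\le\tau\sqrt n=\varepsilon$, and (a)–(c) hold. In either case, the bound on $f(x^*)$ will follow from Lemma 4.2.

Assume $m\ge1$, and consider the trial that never reaches Step 4. It has infinitely many successes, since consecutive failures reduce $p$ to $1$. Reusing the subscript $0$ for its initial state, let $(x_k,t_k,d_k)$ be its state after $k$ successes. Define $p_k$ by $t_{k+1}=2^{-p_k}t_k$.

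Since $|x_{k+1}-x_k|\le t_{k+1}\le t_k/2$, the centers converge to a point $x^*\in S$, and

$$|x_k-x^*|\le2t_{k+1}\le t_k. \tag{5.2}$$

A success doubles $p$, a failure halves it, and $p$ starts at its least possible value. So the first $k$ successes take at most $2k$ sweeps. If $N_1$ queries precede the trial, then

$$|y_N-x^*|\le2t_k\quad\text{for }N>N_1+4nk. \tag{5.3}$$

To prove (a), suppose $|d_k|>\tau$. With $\lambda=|d_k|^2/8$, Step 3 of the next successful sweep gives

$$|d_{k+1}|^2\le|d_k+\lambda(u-d_k)|^2\le|d_k|^2-\lambda|d_k|^2+4\lambda^2\le|d_k|^2-\tau^4/16.$$

Hence $|d_k|\le\tau$ infinitely often. Let $k<l$ be consecutive indices of this kind. Then $d_l=Pv$, where $v$ is a convex combination of vectors $g(y)$ from successes $k+1,\dots,l$. These points $y$ lie within $2t_k$ of $x^*$. By (5.1),

$$|v|^2\le\tau^2+(n-m)\tau^2\le\varepsilon^2.$$

Proposition 2 now gives (a).

For the rate, write $\omega=\omega_{x^*}$. Lemma 4.1 with $z=x^*$, together with (5.2), gives

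$$|x_k-x^*|\le3\Gamma\,\omega(3t_k)\,t_k\quad(k\ge1). \tag{5.4}$$

Suppose a sweep with center $x_k$ and radius $2^{-p}t_k$ fails. It is never confirmed, although the later centers tend to $x^*$ and the later radii tend to zero. By (3.1), therefore,

$$|x_k-x^*|\ge\theta\,2^{-p}t_k.$$

Comparison with (5.4) shows that

$$p\ge\pi_k:=\log_2\frac{\theta}{3\Gamma\,\omega(3t_k)},$$

where $\pi_k=+\infty$ if the denominator vanishes. The first exponent tried after the $k$th success is $2p_{k-1}$. So either $p_k=2p_{k-1}$, or the exponent $2p_k$ was tried and failed. Thus

$$p_k\ge\min\{2p_{k-1},\ \pi_k/2\}. \tag{5.5}$$

By (2.2), $\pi_k\to\infty$. Hence $p_k\to\infty$ and $t_k^{1/k}\to0$. With (5.3), this proves (b).

For (c), put $D_k=\log_2(1/t_k)$ and $q_k=p_k/D_k$. For large $k$ we have $D_k>0$, $D_{k+1}=(1+q_k)D_k$ and $\pi_k/2\ge\gamma D_k/3$. So (5.5) implies

$$q_k\ge\min\Big\{\frac{2q_{k-1}}{1+q_{k-1}},\ \frac\gamma3\Big\}.$$

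The function $2q/(1+q)$ is increasing, and it is at least $3q/2$ on $[0,1/3]$. Hence $q_k\ge\gamma/3$ for all large $k$. Since $\ln(1+\gamma/3)\ge\gamma/4$, we have $2t_k\le\delta$ as soon as $k$ exceeds $(4/\gamma)\ln\ln(1/\delta)$ plus a constant. Now (c) follows from (5.3). □

Some problems have no points that are nearly stationary without being stationary. For these the limit is exact.

**Corollary 5.2.** *In Theorem 5.1, let $g$ be a Clarke selection. Suppose $\operatorname{dist}(0,\partial f(x))>\varepsilon$ at every $x$ with $0\notin\partial f(x)$ and $f(x)\le f(x_0)+4L\rho_0$. Then $0\in\partial f(x^*)$. This gap condition holds in the following cases.*

(a) *$f$ is convex, attains its minimum, and satisfies $f(x)-\min f\ge\mu\operatorname{dist}(x,\operatorname{argmin}f)$ for all $x$, with $\mu>\varepsilon$.*

(b) *$f$ is piecewise affine with finitely many pieces, and $\varepsilon$ is sufficiently small. In this case $f$ need not be convex, and the algorithm computes $x^*$, as a center or a query point, after finitely many queries.*

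*Proof:* The first assertion is immediate. In (a), the subgradient inequality shows that every subgradient at a nonoptimal point has norm at least $\mu$. In (b), $\partial f$ takes only finitely many values, which gives the gap. Moreover $\omega_z(r)=0$ for each $z$ and all small $r$. So either the last call has $m=0$, or (5.4) gives $x_k=x^*$ for large $k$. □

We now restore the constraint. Let $f$ and $h$ be semismooth and $L$-Lipschitz, with Clarke selections $g_f$ and $g_h$, and let $\underline f$ be a lower bound for $f$. Stationarity is expressed in [19] through Merrill's map $M$. At feasible points it is given by

$$M(x)=\begin{cases}\partial f(x)&\text{if }h(x)<0,\\ \operatorname{conv}\big(\partial f(x)\cup\partial h(x)\big)&\text{if }h(x)=0.\end{cases}$$

Choose $\sigma\ge0$ and $K>0$, and suppose $h(x_0)\le-\sigma$. Define

$$\Phi=f+K\max\{h+\sigma,0\},\qquad g_\Phi(y)=\begin{cases}g_f(y)+Kg_h(y)&\text{if }h(y)>-\sigma,\\ g_f(y)&\text{otherwise.}\end{cases}$$

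Put $B=f(x_0)+1-\underline f$.

**Theorem 5.3.** *In this setting, apply Algorithm A to $(\Phi,g_\Phi)$ with Lipschitz constant $(1+K)L$, radius $\rho_0=1/(4(1+K)L)$ and tolerance $0<\varepsilon\le L$. The queries converge R-superlinearly to a point $x^*$. The bound of Theorem 5.1(c) holds if $f$ and $h$ have order $\gamma$ at $x^*$. In addition:*

(a) *If $\sigma>0$ and $K\ge B/\sigma$, then all query points and $x^*$ are feasible. There is $\lambda\in[0,K]$, equal to zero if $h(x^*)<-\sigma$, such that*

$$\operatorname{dist}\big(0,\ \partial f(x^*)+\lambda\,\partial h(x^*)\big)\le\varepsilon.$$

(b) *Let $\sigma=0$. Suppose $X=\{f\le f(x_0)+1,\ h\le1\}$ is bounded, and $0\notin\partial h(x)$ whenever $x\in X$ and $h(x)=0$. Then, for all sufficiently large $K$, the limit $x^*$ is feasible and $\operatorname{dist}(0,M(x^*))\le\varepsilon$.*

*Proof:* Fix $z$. For $y$ near $z$, the linearization error of $\Phi$ equals either $e_f(y;z)$ or $e_f(y;z)+Ke_h(y;z)$. This is clear if $h(z)\ne-\sigma$. If $h(z)=-\sigma$, it holds because both branches of $\Phi$ have the same value at $z$. So $\Phi$ inherits (2.2), and the order $\gamma$, from $f$ and $h$. Theorem 5.1 gives the rates.

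By Lemma 4.2, every query point, and hence also $x^*$, satisfies

$$f(y)\le f(x_0)+1,\qquad h(y)\le-\sigma+B/K. \tag{5.6}$$

By upper semicontinuity of $\partial f$ and $\partial h$, the set $G(x)$ formed from $g_\Phi$ lies in the compact convex set $\partial f(x)+[0,K]\,\partial h(x)$. It lies in $\partial f(x)$ if $h(x)<-\sigma$, and in $\partial f(x)+K\partial h(x)$ if $h(x)>-\sigma$. Together with (5.6) and Theorem 5.1(a), this proves (a).

For (b), compactness gives $\beta\in(0,1]$ such that $\operatorname{dist}(0,\partial h(x))\ge\beta$ for all $x\in X$ with $0\le h(x)\le\beta$. Let $K>\max\{B,2L\}/\beta$. If $h(x^*)>0$, then (5.6) shows that every vector of $G(x^*)$ has norm at least $K\beta-L>\varepsilon$, which is impossible. So $x^*$ is feasible, and a multiplier $\lambda$ exists as in (a). Dividing the corresponding vector by $1+\lambda$ gives an element of $M(x^*)$ of norm at most $\varepsilon$. □

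## 6. A DIMENSION-FREE RATE UNDER A ONE-SIDED CONDITION

In this section $f$ is defined on a real Hilbert space, and only $\omega^+$ is used. For convex functions, Davis and Drusvyatskiy [5] obtained near-stationarity at a cost cubic in the logarithm of the radius. They used the gradually increasing regularization of Allen-Zhu [1]. We obtain nearly the same order, asymptotically, without convexity.

Again normalize $L=1$. For $j\ge1$ set

$$t_j=2^{-j}\rho_0,\qquad \tau_j=\varepsilon\Big(1-\frac1{2\log_2(j+1)}\Big),\qquad \eta_j=\tau_{j+1}-\tau_j,\qquad T_j=\big\lceil(32/\eta_j)^2\big\rceil.$$

Then $\varepsilon/2\le\tau_j<\varepsilon$, and $\eta_j$ lies within absolute constant factors of $\varepsilon/(j\ln^2(j+1))$.

**Algorithm B.**

*Step 0 (Initialization).* Set $x=x_0$ and $j=1$.

*Step 1 (Search at level $j$).* Let $\varphi(y)=f(y)+\tau_j|y-x|$, $\alpha=t_j/(2\sqrt{T_j})$ and $z_1=x$. For $i=1,\dots,T_j$, query $z_i$ and set

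$$u_i=g(z_i)+\tau_j\frac{z_i-x}{|z_i-x|},$$

omitting the last term if $z_i=x$. Let $z_{i+1}$ be the projection of $z_i-\alpha u_i$ onto the closed ball of radius $t_j$ about $x$. After the loop, let $x'$ minimize $\varphi$ over $z_1,\dots,z_{T_j}$.

*Step 2 (Next level).* Replace $x$ by $x'$ and set $F_j=f(x)$. If $F_i-f(x)>\varepsilon t_i/8$ for some $i<j$, replace $j$ by the least such $i$. Otherwise replace $j$ by $j+1$. Go to Step 1.

**Theorem 6.1.** *Suppose (2.1) holds and $0<\varepsilon\le L$. The query points of Algorithm B converge in norm to a point $x^*$.*

(a) *If $\omega^+_{x^*}(r)\to0$ as $r\downarrow0$, then $\operatorname{dist}(0,G(x^*))\le\varepsilon$.*

(b) *If $\omega^+_{x^*}(r)=O(1/\ln^2(1/r))$, there is a number $N_0$ such that, for every $\delta\in(0,1/16)$, all queries after the first*

$$N_0+C\,(L/\varepsilon)^2\ln^3(1/\delta)\,\big(\ln\ln(1/\delta)\big)^4$$

*lie within $\delta$ of $x^*$. Here $C$ is an absolute constant, while $N_0$ depends on the problem and on the data of the algorithm.*

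*Proof:* Since $z_1=x$, a search at level $j$ satisfies

$$f(x)-f(x')\ge\tau_j|x'-x|. \tag{6.1}$$

Hence the successive points $x$ converge to some $x^*$, and each satisfies

$$f(x)-f(x^*)\ge\tfrac12\varepsilon|x-x^*|.$$

A return to level $j$ from above requires a decrease of more than $\varepsilon t_j/8$ since the previous search at that level. By induction on $j$, each level is therefore searched finitely often, and the level tends to infinity.

Levels rise by one at a time. So, for $j\ge2$, the last search at level $j-1$ is followed by a search at level $j$, which we call *distinguished*. No later search has level below $j$. From then on $f(x)$ stays between $F_{j-1}-\varepsilon t_j/4$ and $F_{j-1}$, and consequently

$$|x-x^*|\le t_j/2. \tag{6.2}$$

All queries from the distinguished search onward thus lie within $2t_j$ of $x^*$. This proves convergence.

Consider the distinguished search at level $j$. Write $t=t_j$, $T=T_j$ and $\omega=\omega^+_{x^*}(2t)$. For any $z$ in its ball, $|u_i|\le2$ gives

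$$|z_{i+1}-z|^2\le|z_i-z|^2-2\alpha\langle u_i,z_i-z\rangle+4\alpha^2.$$

Summing yields

$$\frac1T\sum_{i=1}^T\langle u_i,z_i-z\rangle\le\frac{2t}{\sqrt T}\le\frac{\eta_jt}{16}. \tag{6.3}$$

The definition of $\omega^+$ and the convexity of the norm give

$$\langle u_i,z_i-x^*\rangle\ge\varphi(z_i)-\varphi(x^*)-2\omega t\ge\varphi(x')-\varphi(x^*)-2\omega t. \tag{6.4}$$

Let $\bar u$ be the mean of the $u_i$. By (6.2), we may take $z=x^*-(t/2)\bar u/|\bar u|$ in (6.3), or $z=x^*$ if $\bar u=0$. Define

$$E=f(x')-f(x^*)-\tau_j|x'-x^*|.$$

The triangle inequality gives $E\le\varphi(x')-\varphi(x^*)$. So (6.3) and (6.4) imply

$$E+\tfrac12t|\bar u|\le(\eta_j/16+2\omega)\,t. \tag{6.5}$$

Every later search has a level $l\ge j$. If it decreases $f$ by $D$ and moves $x$ a distance $s$, then (6.1) gives $D-\tau_js\ge(1-\tau_j/\tau_l)D$. Summing over all later searches, we obtain

$$E\ge\sum(1-\tau_j/\tau_l)D\ge0. \tag{6.6}$$

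By (6.5), $|\bar u|\le\eta_j/8+4\omega$. The mean of the vectors $g(z_i)$ therefore has norm at most

$$\tau_j+\eta_j/8+4\omega\le\varepsilon+4\omega.$$

Letting $j\to\infty$ and using Proposition 2 proves (a).

For (b), suppose the distinguished search is not the last one at level $j$. Before the next one, searches at levels $l\ge j+1$ decrease $f$ by more than $\varepsilon t/8$. By (6.6),

$$E\ge(1-\tau_j/\tau_{j+1})\,\varepsilon t/8\ge\eta_jt/8.$$

Then (6.5) forces $\omega\ge\eta_j/32$. But $\omega=O(j^{-2})=o(\eta_j)$, so this is impossible for large $j$.

Hence, after finitely many queries, the level increases after every search. Passing through all remaining levels up to $J$ costs at most

$$\sum_{j\le J}T_j=O(\varepsilon^{-2}J^3\ln^4J)$$

queries. It remains to choose $J$ with $2t_J\le\delta$. □

## 7. LIMITS ON THE RATE OF CONVERGENCE

Three features of Theorem 5.1 cannot be improved, even in one variable. We use a resisting oracle in the manner of Nemirovski and Yudin [23]. A method that stops is regarded as querying its output forever.

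**Theorem 7.1.** *Fix a deterministic method on $R$. For each of the following statements there are a nonnegative 1-Lipschitz function $f$, a Clarke selection and a point $x^*$ for which the statement holds. Here $y_k$ denotes the $k$th query.*

(a) *$f$ is semismooth away from $x^*$, its only $\frac12$-stationary point is $x^*$, and $|y_k-x^*|\ge10^{-k-1}$ for all $k$.*

(b) *$f$ is semismooth of order 1 everywhere, its only stationary point is $x^*$, and $|y_k-x^*|\ge10^{-k-1}$ for all $k$.*

(c) *$f$ is semismooth of order $\frac12$ everywhere, its only $\frac12$-stationary point is $x^*$, and $|y_k-x^*|\ge10^{-2^k}$ for all $k$.*

*Proof:* Let $r_0=1/10$ and $r_k=\lambda_kr_{k-1}$, and let $c_k$ be a slope parameter. The numbers $\lambda_k\in(0,1/10]$ and $c_k\in(0,1]$ are specified below. We construct nested intervals $I_k=(z_k-r_k,z_k+r_k)$. At stage $k$, the function is defined outside $I_k$ and has equal values at its endpoints. Start with $z_0=0$ and $f(x)=|x|$ outside $I_0$.

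Given $y_k$, set $z_k=z_{k-1}+2r_k$ if $y_k\le z_{k-1}$, and $z_k=z_{k-1}-2r_k$ otherwise. Then $\operatorname{dist}(y_k,I_k)\ge r_k$. The two components of $I_{k-1}\setminus I_k$ have lengths $(1-3\lambda_k)r_{k-1}$ and $(1+\lambda_k)r_{k-1}$.

Extend $f$ affinely over each component, so that it falls toward $I_k$ by $c_k(1-3\lambda_k)r_{k-1}$. The two slopes have absolute values in $[(1-4\lambda_k)c_k,\ c_k]$. Now $f$ is defined near $y_k$, and we return its value and right derivative there.

The intervals shrink to a point $x^*$, where we define $f$ by continuity and put $g(x^*)=0$. Elsewhere $g$ is the right derivative. The function is nonnegative, 1-Lipschitz and locally piecewise affine away from $x^*$. Its slopes are negative to the left of $x^*$ and positive to the right. By construction, $|y_k-x^*|\ge r_k$. Since $|x^*-z_k|\le3r_{k+1}$, we also have

$$|y-x^*|\ge r_k/2\quad\text{for }y\notin I_k. \tag{7.1}$$

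For (a), take $\lambda_k=1/10$ and $c_k=1$. All slopes have absolute value at least $0.6$.

For (b), take $\lambda_k=1/10$ and $c_k=r_k$. In $I_{k-1}$ all slopes have absolute value at most $r_k$. So they tend to zero at $x^*$, and $f$ is semismooth there. By (7.1), $\omega_{x^*}(r)=O(r)$.

For (c), take $\lambda_k=r_{k-1}$ and $c_k=1$, so that $r_k=10^{-2^k}$. In $I_{k-1}$ the absolute slopes lie in $[1-4\sqrt{r_k},\,1]\subset[0.6,1]$. So the slopes tend to $-1$ and $1$ on the two sides of $x^*$, and $f$ is semismooth there. By (7.1), $\omega_{x^*}(r)=O(\sqrt r)$. □

By (a), failure of semismoothness at a single point can prevent superlinear convergence. By (b), the tolerance $\varepsilon$ cannot be set to zero. By (c), the order $\log\log(1/\delta)$ in Theorem 5.1(c) is optimal in $\delta$ for the class of functions of positive order. We do not know whether a superlinear rate is attainable for all the weakly upper semismooth functions of [19], whose generalized gradients are controlled only on one side and along individual rays.

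## REFERENCES

[1] Allen-Zhu, Z., How to Make the Gradients Small Stochastically, arXiv:1801.02982, 2018.

[2] Bolte, J., A. Daniilidis and A.S. Lewis, Tame Functions Are Semismooth, *Mathematical Programming*, 117 (2009), 5–19.

[3] Charisopoulos, V. and D. Davis, A Superlinearly Convergent Subgradient Method for Sharp Semismooth Problems, arXiv:2201.04611, 2022.

[4] Clarke, F.H., *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[5] Davis, D. and D. Drusvyatskiy, Complexity of Finding Near-Stationary Points of Convex Functions Stochastically, arXiv:1802.08556, 2018.

[6] Davis, D. and L. Jiang, A Nearly Linearly Convergent First-Order Method for Nonsmooth Functions with Quadratic Growth, arXiv:2205.00064, 2022.

[7] Ding, Y. and Y. Yuan, Exponential Deterministic Query Complexity of Goldstein Stationarity, arXiv:2609.38082, 2026.

[8] Ekeland, I., On the Variational Principle, *J. Math. Anal. Appl.*, 47 (1974), 324–353.

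[9] Federer, H., The Singular Sets of Area Minimizing Rectifiable Currents with Codimension One and of Area Minimizing Flat Chains Modulo Two with Arbitrary Codimension, *Bull. Amer. Math. Soc.*, 76 (1970), 767–771.

[10] Gebken, B. and M. Ulbrich, Superlinear Convergence in Nonsmooth Optimization via Higher-Order Cutting-Plane Models, arXiv:2603.23236, 2026.

[11] Gebken, B. and M. Ulbrich, Enclosing Minima in Nonsmooth Optimization via Trust Regions of Higher-Order Cutting-Plane Models, arXiv:2603.23261, 2026.

[12] Goldstein, A.A., Optimization of Lipschitz Continuous Functions, *Mathematical Programming*, 13 (1977), 14–22.

[13] Kong, S. and A.S. Lewis, The Cost of Nonconvexity in Deterministic Nonsmooth Optimization, arXiv:2210.00652, 2022.

[14] Kornowski, G., The Complexity of Finding Stationary Points in Nonsmooth Nonconvex Optimization, arXiv:2609.17780, 2026.

[15] Kornowski, G., The Exponential Price of Determinism in Nonsmooth Nonconvex Optimization, arXiv:2609.23837, 2026.

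[16] Kornowski, G. and O. Shamir, Oracle Complexity in Nonsmooth Nonconvex Optimization, *Journal of Machine Learning Research*, 23 (2022).

[17] Lemaréchal, C. and R. Mifflin, Global and Superlinear Convergence of an Algorithm for One-Dimensional Minimization of Convex Functions, *Mathematical Programming*, 24 (1982), 241–256.

[18] Lewis, A.S. and C. Wylie, A Simple Newton Method for Local Nonsmooth Optimization, arXiv:1907.11742, 2019.

[19] Mifflin, R., *An Algorithm for Constrained Optimization with Semismooth Functions*, RR-77-3, International Institute for Applied Systems Analysis, Laxenburg, 1977.

[20] Mifflin, R., Semismooth and Semiconvex Functions in Constrained Optimization, *SIAM Journal on Control and Optimization*, 15 (1977), 959–972.

[21] Mifflin, R., Stationarity and Superlinear Convergence of an Algorithm for Univariate Locally Lipschitz Constrained Minimization, *Mathematical Programming*, 28 (1984), 50–71.

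[22] Mifflin, R. and C. Sagastizábal, A VU-Algorithm for Convex Minimization, *Mathematical Programming*, 104 (2005), 583–608.

[23] Nemirovski, A.S. and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[24] Qi, L. and J. Sun, A Nonsmooth Version of Newton's Method, *Mathematical Programming*, 58 (1993), 353–367.

[25] Shor, N.Z., *Minimization Methods for Non-Differentiable Functions*, Springer, Berlin, 1985.

[26] Wolfe, P., A Method of Conjugate Subgradients for Minimizing Nondifferentiable Functions, *Mathematical Programming Study*, 3 (1975), 145–173.

[27] Zhang, J., H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, Complexity of Finding Stationary Points of Nonconvex Nonsmooth Functions, *Proceedings of the 37th International Conference on Machine Learning*, 2020.
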